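# A short convergence proof for the forward-reflected-backward method with variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** Alacaoglu, Malitsky and Cevher proved that their variance reduced forward-reflected-backward method converges almost surely for monotone variational inequalities when $\tau<(1-\sqrt{1-p})/(2L)$. Here $\tau$ is the step size, $p$ is the probability of refreshing the snapshot point, and $L$ is the Lipschitz constant. We give a simpler proof that covers the larger range $\tau<p/(2L)$. After a change of variable, the two sources of randomness act independently on two separate vectors, and a sum of two squared distances is a supermartingale. The same estimate yields the ergodic and linear rates.

**Keywords** Variational inequalities · Variance reduction · Forward-reflected-backward method · Almost sure convergence

## 1 Introduction

This note concerns the variational inequality (VI)

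$$\text{find } z^*\in\mathcal Z \text{ such that }\quad \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge 0\quad\forall z\in\mathcal Z,\tag{1}$$

with convex $g$ and monotone $F=\frac1n\sum_{i=1}^nF_i$.

To solve (1), Alacaoglu, Malitsky and Cevher [2] combined the forward-reflected-backward (FoRB) method [8] with loopless variance reduction [7]. Their main result [2, Theorem 3.1] says that, under Assumption 1 below, Algorithm 1 converges almost surely to a solution whenever $\tau<\frac{1-\sqrt{1-p}}{2L}$.

Their proof uses a Lyapunov function with four terms, one of which is an inner product of indefinite sign. They first show that it does not increase in conditional expectation. A separate estimate shows that it is nonnegative, and a second pass through the first argument extracts a strict decrease.

**Contributions** We place the boundary between iterations just after the sampling step. The state of the method then consists of two vectors that are updated independently. This gives a Lyapunov function made of two squares, and one short computation proves its strict decrease. Independence also lets us discard a cross term by monotonicity, which enlarges the step size range to $\tau<\frac p{2L}$.

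The complete proof occupies Sects. 2 and 3.1. The later sections recover the other Euclidean results of [2].

### 1.1 Related works

Böhm, Sedlmayer, Csetnek and Boţ [5] observed that FoRB is Tseng's forward-backward-forward method [15] with a recycled operator value. Our change of variable carries their observation over to Algorithm 1. For $p=1$, our lemma reduces to the familiar type of estimate for methods that extrapolate from the past [5, 12]. What we add is the treatment of the random snapshot, namely (9)–(10) and the resulting Lyapunov function.

Alacaoglu and Malitsky [1] later gave variance reduced methods with better complexity, including a forward-backward-forward method with a correction step like (4b). These methods pull the iterate towards the snapshot with a weight $1-\alpha>0$. Their step size bounds vanish with this weight, so that analysis does not cover Algorithm 1.

Variants of FoRB with other estimators are studied in [10, 13, 14]. The works [10, 14] also use auxiliary sequences and prove almost sure convergence of their methods. For Algorithm 1 itself, the only earlier proof we know is that of [2] (see Table 1).

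Our final passage to the limit is Opial's argument [11], applied on a countable dense set as in [4, 6]. We include it in full.

**Table 1** Two proofs of almost sure convergence for Algorithm 1

| | Lyapunov function | Nonnegativity | Strict decrease | Bound on $2\tau L$ |
|---|---|---|---|---|
| [2] | Three squares and an inner product | Separate estimate | Second pass | $1-\sqrt{1-p}$ |
| This note | Two squares | By definition | Part of the single lemma | $p$ |

### 1.2 Preliminaries and notation

Let $\mathcal Z=\mathbb R^d$, with the Euclidean inner product and norm. The hypotheses are those of [2].

**Assumption 1**

- (a) The function $g:\mathcal Z\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- (b) $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in\operatorname{dom}g$.
- (c) $F$ is the average of $L$-Lipschitz maps $F_1,\dots,F_n:\operatorname{dom}g\to\mathcal Z$.
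- (d) Problem (1) has a nonempty solution set $\mathcal Z^*$.

Since $F$ is Lipschitz, we extend it by continuity to the closure of $\operatorname{dom}g$.

We use two textbook facts. First, a nonnegative supermartingale converges almost surely to a finite limit [16, Chapter 11]. Second, the map $\operatorname{prox}_{\tau g}(u)=\operatorname{argmin}_z\{\tau g(z)+\frac12\|z-u\|^2\}$ is nonexpansive, takes values in $\operatorname{dom}g$, and satisfies [3, Chapter 12]

$$\bar z=\operatorname{prox}_{\tau g}(u)\iff\langle u-\bar z,\bar z-z\rangle\ge\tau\big(g(\bar z)-g(z)\big)\quad\forall z\in\operatorname{dom}g.\tag{2}$$

In particular, $\bar z\in\mathcal Z^*$ if and only if $\bar z=\operatorname{prox}_{\tau g}(\bar z-\tau F(\bar z))$.

## 2 Algorithm

> **Algorithm 1** VR-FoRB [2]
>
> Choose $p\in(0,1]$, $\tau>0$ and $z_0=w_0=w_{-1}$ in the domain of $F$. For $k=0,1,\dots$, with all draws independent:
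>
> 1. Sample $i_k$ uniformly from $\{1,\dots,n\}$.
> 2. Set $z_{k+1}=\operatorname{prox}_{\tau g}\big(z_k-\tau F(w_k)-\tau(F_{i_k}(z_k)-F_{i_k}(w_{k-1}))\big)$.
> 3. Toss a coin: set $w_{k+1}=z_{k+1}$ with probability $p$, and $w_{k+1}=w_k$ otherwise.

Introduce the variable

$$y_k:=z_k-\tau\big(F_{i_k}(z_k)-F_{i_k}(w_{k-1})\big).\tag{3}$$

Then $y_0=w_0=z_0$, and the same iterates satisfy

$$z_{k+1}=\operatorname{prox}_{\tau g}\big(y_k-\tau F(w_k)\big),\tag{4a}$$

$$y_{k+1}=z_{k+1}-\tau\big(F_{i_{k+1}}(z_{k+1})-F_{i_{k+1}}(w_k)\big),\tag{4b}$$

$$w_{k+1}=\begin{cases}z_{k+1}&\text{with probability }p,\\ w_k&\text{with probability }1-p.\end{cases}\tag{4c}$$

Let $\mathbb E_k$ denote expectation conditioned on $i_0,\dots,i_k$ and on the coins that produced $w_1,\dots,w_k$. Under this conditioning, which differs from that of [2], the points $y_k,w_k,z_{k+1}$ are fixed. Moreover, $y_{k+1}$ and $w_{k+1}$ are *independent*: the first depends only on the new index, and the second only on the new coin. Each iterate takes finitely many values, so integrability is automatic.

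## 3 Convergence analysis

### 3.1 Convergence of the iterates

For $z\in\operatorname{dom}g$, set

$$\Phi_k(z):=\|y_k-z\|^2+\frac p{2-p}\|y_k-w_k\|^2,$$

$$\Theta_{k+1}(z):=\langle F(z_{k+1}),z_{k+1}-z\rangle+g(z_{k+1})-g(z).$$

**Lemma 3.1** *Suppose Assumption 1 holds, and put $\delta:=\frac{p^2-4\tau^2L^2}{p(2-p)}$. For all $k\ge0$ and $z\in\operatorname{dom}g$,*

$$\mathbb E_k\Phi_{k+1}(z)+2\tau\Theta_{k+1}(z)\le\Phi_k(z)-\delta\,\Phi_k(z_{k+1}).\tag{5}$$

*Proof* Let $r_k:=\|z_{k+1}-w_k\|$, so that $\|y_{k+1}-z_{k+1}\|\le\tau Lr_k$ by (4b). We bound the two squares in $\Phi_{k+1}(z)$ in turn.

By (4b), $y_k-\mathbb E_ky_{k+1}=(y_k-\tau F(w_k)-z_{k+1})+\tau F(z_{k+1})$. Hence (2), applied to (4a), gives

$$\langle y_k-\mathbb E_ky_{k+1},z_{k+1}-z\rangle\ge\tau\Theta_{k+1}(z).\tag{6}$$

Taking $\mathbb E_k$ in the identity

$$\|y_{k+1}-z\|^2+2\langle y_k-y_{k+1},z_{k+1}-z\rangle=\|y_k-z\|^2-\|y_k-z_{k+1}\|^2+\|y_{k+1}-z_{k+1}\|^2\tag{7}$$

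therefore yields

$$\mathbb E_k\|y_{k+1}-z\|^2+2\tau\Theta_{k+1}(z)\le\Phi_k(z)-\Phi_k(z_{k+1})+\tau^2L^2r_k^2.\tag{8}$$

For the second square, independence and monotonicity give

$$\mathbb E_k\langle y_{k+1}-z_{k+1},z_{k+1}-w_{k+1}\rangle=-\tau(1-p)\langle F(z_{k+1})-F(w_k),z_{k+1}-w_k\rangle\le0.\tag{9}$$

Since $\mathbb E_k\|z_{k+1}-w_{k+1}\|^2=(1-p)r_k^2$, it follows that

$$\mathbb E_k\|y_{k+1}-w_{k+1}\|^2\le(\tau^2L^2+1-p)\,r_k^2.\tag{10}$$

Add $\frac p{2-p}$ times (10) to (8). The coefficient of $r_k^2$ becomes $\frac{2\tau^2L^2+p(1-p)}{2-p}=\frac p2(1-\delta)$. This proves (5), because the Cauchy–Schwarz inequality gives

$$r_k^2\le\big(\|y_k-z_{k+1}\|+\|y_k-w_k\|\big)^2\le\Big(1+\frac{2-p}p\Big)\Phi_k(z_{k+1})=\frac2p\,\Phi_k(z_{k+1}).\tag{11}$$

∎

**Theorem 3.1** *Suppose Assumption 1 holds and $0<\tau<\frac p{2L}$. With probability one, the sequence $\{z_k\}$ of Algorithm 1 converges to a point of $\mathcal Z^*$.*

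**Remark 3.1** Since $p=(1-\sqrt{1-p})(1+\sqrt{1-p})$, this contains [2, Theorem 3.1]. The step size bound grows by the factor $1+\sqrt{1-p}$, which is close to $2$ for the usual choice $p=1/n$ with large $n$.

*Proof of Theorem 3.1* We have $\delta>0$. For $z\in\mathcal Z^*$, monotonicity and (1) give $\Theta_{k+1}(z)\ge0$. By (5), $\Phi_k(z)$ is then a nonnegative supermartingale, and

$$\delta\,\mathbb E\sum_{k=0}^\infty\Phi_k(z_{k+1})\le\Phi_0(z)=\|z_0-z\|^2.\tag{12}$$

Let $D$ be a countable dense subset of $\mathcal Z^*$. With probability one, $\Phi_k(z_{k+1})\to0$ and $\Phi_k(z)$ converges for every $z\in D$. Fix such an outcome. Then $y_k-z_{k+1}\to0$ and $y_k-w_k\to0$, so $\|y_k-z\|$ converges for every $z\in D$.

In particular, $\{y_k\}$ is bounded and has a cluster point $\bar z$. Passing to the limit in (4a) along a subsequence gives $\bar z=\operatorname{prox}_{\tau g}(\bar z-\tau F(\bar z))$, so $\bar z\in\mathcal Z^*$. Any cluster point $\tilde z$ satisfies $\|\tilde z-z\|=\|\bar z-z\|$ for all $z\in D$, and letting $z\to\bar z$ shows that $\tilde z=\bar z$. Thus $y_k\to\bar z$, and hence $z_k\to\bar z$. ∎

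### 3.2 Convergence rate for the general case

For a nonempty bounded set $\mathcal C\subset\operatorname{dom}g$, define the restricted gap and the averaged iterate by

$$G_{\mathcal C}(\bar z):=\sup_{z\in\mathcal C}\big\{\langle F(z),\bar z-z\rangle+g(\bar z)-g(z)\big\},\qquad z_K^{av}:=\frac1K\sum_{k=1}^Kz_k.$$

**Theorem 3.2** *In the setting of Theorem 3.1, for all $K\ge1$,*

$$\mathbb E\,G_{\mathcal C}(z_K^{av})\le\frac1K\left[\frac1\tau\sup_{z\in\mathcal C}\|z_0-z\|^2+\frac{2\tau L^2}{p\delta}\operatorname{dist}(z_0,\mathcal Z^*)^2\right].$$

**Remark 3.2** The bound in [2, Theorem 3.2] has $(1-\sqrt{1-p})^2-4\tau^2L^2$ in place of $p\delta$. That quantity is at most $p\delta$, since $(1-\sqrt{1-p})^2\le\frac{p^2}{2-p}$. So the bound above implies theirs.

*Proof of Theorem 3.2* As in [2, 9], we separate the noise from $z$ before taking the supremum. Let $v_k:=y_{k+1}-\mathbb E_ky_{k+1}$ and $M:=\sum_{k<K}v_k$. By (6) and (7),

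$$2\tau\Theta_{k+1}(z)\le\|y_k-z\|^2-\|y_{k+1}-z\|^2+\|y_{k+1}-z_{k+1}\|^2+2\langle v_k,z_{k+1}-z\rangle.$$

Sum over $k<K$. On the left, use monotonicity of $F$ and convexity of $g$. On the right, use $2\langle M,z_0-z\rangle\le\|M\|^2+\|z_0-z\|^2$. Taking the supremum over $\mathcal C$ gives

$$2\tau K\,G_{\mathcal C}(z_K^{av})\le2\sup_{z\in\mathcal C}\|z_0-z\|^2+\|M\|^2+\sum_{k<K}\|y_{k+1}-z_{k+1}\|^2+2\sum_{k<K}\langle v_k,z_{k+1}-z_0\rangle.$$

The $v_k$ are martingale differences, so the last sum has mean zero. By (11) and (12),

$$\mathbb E\|M\|^2=\sum_{k<K}\mathbb E\|v_k\|^2\le\sum_{k<K}\mathbb E\|y_{k+1}-z_{k+1}\|^2\le\frac{2\tau^2L^2}{p\delta}\operatorname{dist}(z_0,\mathcal Z^*)^2.$$

Take expectations in the gap bound and divide by $2\tau K$. ∎

### 3.3 Convergence rate for the strongly monotone case

**Theorem 3.3** *In the setting of Theorem 3.1, suppose that $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ on $\operatorname{dom}g$, with $0<\mu\le L$. Let $z^*$ solve (1), and put $\kappa:=\big(\frac1\delta+\frac1{2\tau\mu}\big)^{-1}$. Then*

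$$\mathbb E\|z_{k+1}-z^*\|^2\le(1+3\tau L)(1-\kappa)^k\|z_0-z^*\|^2.$$

**Remark 3.3** For $\tau=\frac p{4\sqrt2L}$ we have $\delta\ge\frac{7p}{16}\ge2\tau\mu$, so $\kappa\ge\tau\mu$. Also $1+3\tau L\le2(1-\tau\mu)$, since $\tau L\le\frac15$. Therefore

$$\mathbb E\|z_k-z^*\|^2\le2\Big(1-\frac{\mu p}{4\sqrt2L}\Big)^k\|z_0-z^*\|^2.$$

In [2, Theorem 3.3] this is stated with $8\sqrt2$ in place of $4\sqrt2$ and without the factor $2$. Some factor greater than $1$ is needed. Indeed, for $n=1$, $g=0$ and $F(z)=(\mu+\mathrm i\sqrt{L^2-\mu^2})z$ on $\mathbb C\cong\mathbb R^2$, one has $\|z_1\|^2=(1-2\tau\mu+\tau^2L^2)\|z_0\|^2$, and this coefficient exceeds $1$ for small $\mu$.

*Proof of Theorem 3.3* The function $\sqrt{\Phi_k(\cdot)}$ is $1$-Lipschitz. Together with Cauchy–Schwarz, this gives

$$\kappa\,\Phi_k(z^*)\le\kappa\Big(\sqrt{\Phi_k(z_{k+1})}+\|z_{k+1}-z^*\|\Big)^2\le\delta\,\Phi_k(z_{k+1})+2\tau\mu\|z_{k+1}-z^*\|^2.$$

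Since $\Theta_{k+1}(z^*)\ge\mu\|z_{k+1}-z^*\|^2$, inequality (5) yields $\mathbb E_k\Phi_{k+1}(z^*)\le(1-\kappa)\Phi_k(z^*)$. Hence $\mathbb E\Phi_k(z^*)\le(1-\kappa)^k\|z_0-z^*\|^2$.

Next, nonexpansiveness of the proximal map gives

$$\|z_{k+1}-z^*\|\le\|y_k-z^*\|+\tau L\|w_k-z^*\|\le(1+\tau L)\|y_k-z^*\|+\tau L\|y_k-w_k\|.$$

By Cauchy–Schwarz, $\|z_{k+1}-z^*\|^2\le(1+2\tau L+2\tau^2L^2/p)\Phi_k(z^*)\le(1+3\tau L)\Phi_k(z^*)$. ∎

### 3.4 Beyond monotonicity

The next result recovers [2, Theorem 3.4]. Its step size range contains that of [2], because $1-\sqrt{1-p}\le\frac p{2-p}$.

**Theorem 3.4** *Suppose Assumption 1(a), (c) hold, and some $\hat z\in\operatorname{dom}g$ satisfies $\langle F(z),z-\hat z\rangle+g(z)-g(\hat z)\ge0$ for all $z\in\operatorname{dom}g$. If $0<\tau<\frac p{2(2-p)L}$, then with probability one $\{z_k\}$ is bounded and each of its cluster points solves (1).*

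*Proof* Lemma 3.1 used monotonicity only in (9). Without it, the left side of (9) is at most $(1-p)\tau Lr_k^2$. So (10) holds with $p$ replaced by $p':=p-2(1-p)\tau L$, and the step size condition says that $2\tau L<p'$. Thus (5) holds with $p'$ in the definitions of $\Phi_k$ and $\delta$, and again $\delta>0$.

Since $\Theta_{k+1}(\hat z)\ge0$, the proof of Theorem 3.1 applies with $\{\hat z\}$ in place of $D$, up to and including the identification of cluster points as solutions. ∎

## 4 Extension to monotone inclusions

The argument also gives [2, Theorem 4.1] with the larger step size.

**Theorem 4.1** *Let $A:\mathcal Z\rightrightarrows\mathcal Z$ be maximally monotone, let Assumption 1(b), (c) hold on all of $\mathcal Z$, and suppose that $A+F$ has a zero. Run Algorithm 1 with $J_{\tau A}=(I+\tau A)^{-1}$ in place of $\operatorname{prox}_{\tau g}$ and with $0<\tau<\frac p{2L}$. With probability one, $\{z_k\}$ converges to a zero of $A+F$.*

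*Proof* Now $y_k-\mathbb E_ky_{k+1}\in\tau(A+F)(z_{k+1})$. For every zero $z$ of $A+F$, monotonicity gives (6), and hence (5), with $0$ in place of $\Theta_{k+1}(z)$. The resolvent is everywhere defined and nonexpansive [3, Chapter 23], and the fixed points of $J_{\tau A}\circ(I-\tau F)$ are the zeros of $A+F$. The proof of Theorem 3.1 therefore applies unchanged. ∎

## 5 Conclusion

In the variables $(y_k,w_k)$, almost sure convergence of VR-FoRB follows from one estimate on two squared distances, for every $\tau<p/(2L)$. The step size remains of order $p/L$, so the order of complexity is the same as in [2]. The argument relies on the Euclidean structure, and we make no claim about the Bregman variant in [2, Lemma 4.1]. We do not know whether the bound $p/(2L)$ is sharp for $p<1$.
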